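# EXACT ERRORS AND SHARP LIMITS FOR MEMORY BUFFER BASED CONTINUAL LEARNING UNDER ARBITRARY SELECTION RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continual learning (CL) trains one model on a sequence of tasks, often with a buffer of earlier samples. Existing formulas for its forgetting and generalization error in overparameterized linear models either treat the stored samples as fresh or keep a fixed, data-independent quota from each task. In this paper, we analyze buffers that replay the samples actually trained on and evict them by an arbitrary rule. We give exact finite-sample expressions for every rule that uses only inner products of features, in closed form for reservoir sampling. We then determine what the best rule can achieve. Consider $d$ parameters, $N\gg d$ samples, tasks of size $o(d)$ and buffer capacity $M=o(d)$, and let $R=\frac Md\log\frac NM$. We show that (1) the largest possible reduction in generalization error on unit-scale tasks is $(1+o(1))\frac12(1-e^{-2R})$; (2) when $R\to0$, ranking samples by a product of two residuals is optimal to first order on every stream made of a fixed number of long phases. For i.i.d. tasks with label noise, in any fixed overparameterized dimension, we also find the exact set of long-run forgetting and generalization errors that selection rules can attain.

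## 1 INTRODUCTION

A continual learner receives its tasks one at a time. Fitting a new task can damage its performance on earlier ones, which is known as catastrophic forgetting (McCloskey & Cohen, 1989). Memory buffer-based continual learning (MCL) responds by storing some old samples and training on them again.

Anonymous (n.d.) gave explicit expressions for the forgetting and generalization error of MCL in overparameterized linear models, for reservoir sampling and for full rehearsal. That derivation treats the buffer as independent of the current model, and Deng et al. (2025) assume this explicitly. In actual replay, the model has already been fitted to every stored sample. Moreover, many methods choose the buffer by looking at the data (Rebuffi et al., 2017; Aljundi et al., 2019). In this paper, we account for both reuse and selection, and we optimize over all selection rules.

Two difficulties arise. (i) The model, the buffer and the evicted samples are dependent. (ii) Once the rule looks at the data, the stored features are no longer Gaussian. We resolve the first with a one-step identity in which the effect of memory is a function of the current buffer alone. We resolve the second by conditioning on the Gram matrix for rules that ignore labels, and by controlling all possible buffers at once for general rules.

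Table 1: Results for overparameterized linear MCL. Here $d$ is the dimension, $N$ is the total number of samples, $M$ is the buffer capacity, and $R=\frac Md\log\frac NM$.

| Work | Replayed samples | Selection | Result |
|---|---|---|---|
| Lin et al. (2023) | none | none | explicit errors |
| Anonymous (n.d.); Deng et al. (2025) | fresh | data-independent | explicit errors |
| Banayeeanzade et al. (2025) | reused | fixed quota per task | explicit errors |
| Theorem 1 | reused | any label-free rule, with eviction | exact errors |
| Theorem 2 | reused | any rule | largest gain $\sim\frac12(1-e^{-2R})$ |
| Theorem 3 | reused | any rule | first-order errors and an optimal rule |
| Theorem 4 | reused | any rule | exact attainable set for i.i.d. tasks |

The results change the picture of how memory works. Fresh-sample formulas predict a constant-size effect from a buffer as large as one task. With reused samples, a constant gain requires $M=\Omega(d)$ for label-free rules and $M\log(eN/M)=\Omega(d)$ for general rules. A larger model therefore needs a larger buffer. For i.i.d. tasks, a well-chosen buffer can remove forgetting, but no buffer improves long-run generalization.

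The contributions are as follows.

- We derive exact expected forgetting and generalization errors for all label-free rules, for any number of tasks and any noise level. These rules include reservoir sampling, full rehearsal and per-task herding.
- We bound the gain of every rule on every task sequence and show that the bound is asymptotically attained, including its constant. For small $R$, we give the errors of every rule to first order and identify an optimal rule.
- We characterize the long-run trade-off between forgetting and generalization for i.i.d. tasks over all rules.

## 2 RELATED WORK

**Memory buffer-based CL.** Reservoir sampling (Vitter, 1985) maintains a uniform subset of the stream. Herding selects samples by their feature geometry (Rebuffi et al., 2017), and gradient-based selection also uses labels (Aljundi et al., 2019). Orthogonal gradient methods forbid updates in a stored subspace (Farajtabar et al., 2020). An interpolating linear learner with replay does the same implicitly, and our analysis starts from this view.

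**Theoretical analysis of CL.** Evron et al. (2022) and Lin et al. (2023) study continual linear regression without memory. Karpel et al. (2026) add $\ell_2$ regularization and consider i.i.d. ground truths, the task model of our Section 4.3. Mahdaviyeh et al. (2026) prove that replay can increase forgetting. He et al. (2026) study rehearsal size through formulas with the fresh-sample contraction factor. Zheng et al. (2026) analyze scores for selecting current-task data in a two-task population model. Borodow (2026) studies the value of labels for data selection in single-task least squares. Our upper bound on sparse approximation and our greedy construction adapt ideas from sparse regression codes (Jeong & Kim, 2009; Venkataramanan et al., 2014), where $e^{-2R}$ is the Gaussian distortion-rate function.

The closest studies are Anonymous (n.d.), Deng et al. (2025) and Banayeeanzade et al. (2025). The last already handles reused samples with a fixed quota per task. Its multi-task formula is equivalent to our Equation (11) for fixed counts. Our work differs from these in three ways: (1) stored samples may be evicted, as reservoir sampling requires; (2) the choice of samples may depend on the data; (3) we prove matching upper and lower bounds over all selection rules.

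## 3 PRELIMINARY

### 3.1 Problem setup

There are $T\ge2$ tasks with $s$ samples each, and $N=Ts$. Task $t$ has the index set $\mathcal D_t=\{(t-1)s+1,\dots,ts\}$, and $\tau(l)$ is the task of sample $l$. The labels are
$$y_l=x_l^\top w^*_{\tau(l)}+\sigma\epsilon_l,$$
where $\sigma\ge0$ and all $x_l\sim\mathcal N(0,I_d)$ and $\epsilon_l\sim\mathcal N(0,1)$ are independent. The ground truths $w_t^*$ are deterministic except in Section 4.3. We write $D_{jk}=\|w_j^*-w_k^*\|^2$ and $\bar w=\frac1T\sum_tw_t^*$.

For an index set $B$, let $X_B$ have columns $(x_l)_{l\in B}$ and let $y_B$ be the label vector. Let $K_B=X_B^\top X_B$, and let $P_B$ be the orthogonal projector onto the column span of $X_B$.

### 3.2 Memory buffer

#### 3.2.1 Arbitrary selection rules

**Definition 1.** *A selection rule sets $\mathcal M_1=\emptyset$ and chooses $\mathcal M_{t+1}\subseteq\mathcal M_t\cup\mathcal D_t$ as a measurable function of the data of tasks $1,\dots,t$ and an independent random seed.*

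A rule may use labels, losses, gradients and earlier models. It may also be tailored to the deterministic ground truths, including future ones. We make the following assumption throughout.

**Assumption 1.** *The sizes $M_t=|\mathcal M_t|$ are deterministic and at most $M$, where $1\le M\le N$ and $d\ge M+s+2$.*

#### 3.2.2 Label-free selection rules

A rule is *label-free* if it uses the data only through the inner products $x_l^\top x_{l'}$. Per-task herding, $k$-center selection and leverage-score sampling are examples. A rule is *data-independent* if it uses only the seed. Reservoir sampling is data-independent: $\mathcal M_t$ is a uniform subset of the earlier samples of size $M_t=\min\{M,(t-1)s\}$. Full rehearsal is its special case $M=(T-1)s$.

### 3.3 Training setting

We set $w_0=0$. Round $t$ runs gradient descent on the squared loss of $\mathcal M_t\cup\mathcal D_t$ from $w_{t-1}$ until convergence. This gives
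$$w_t=\arg\min_w\big\{\|w-w_{t-1}\|:\ x_l^\top w=y_l\text{ for all }l\in\mathcal M_t\cup\mathcal D_t\big\}.\tag{1}$$

## 4 THEORETICAL RESULTS ON FORGETTING AND GENERALIZATION

With $\mathcal L_i(w)=\|w-w_i^*\|^2$, the forgetting and the overall generalization error are
$$F_T=\frac1{T-1}\sum_{i=1}^{T-1}\big(\mathcal L_i(w_T)-\mathcal L_i(w_i)\big),\qquad G_T=\frac1T\sum_{i=1}^T\mathcal L_i(w_T).$$
For deterministic $v$, let $\ell_t(v)=\mathbb E\|w_t-v\|^2$. A superscript $0$ denotes training without memory. We use the notation
$$a_t=\frac s{d-M_t},\qquad\beta_t=\frac{d-M_t}{d-M_t-s-1},\qquad\beta_0=\frac d{d-s-1},\qquad\rho_{k,t}=\prod_{i=k+1}^t(1-a_i).$$
Note that $1<\beta_0\le\beta_t$ and, by telescoping,
$$\sum_{k=j+1}^ta_k\rho_{k,t}=1-\rho_{j,t}.\tag{2}$$

**Lemma 1** (Lin et al. (2023)). *Without memory,*
$$\ell_t^0(v)=\Big(1-\frac sd\Big)\ell_{t-1}^0(v)+\frac sd\big(\|w_t^*-v\|^2+\beta_0\sigma^2\big).$$

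This is the empty-buffer case of the next lemma, which is proved in Appendix A.1. Define
$$H_B(v)=(y_B-X_B^\top v)^\top K_B^{-1}(y_B-X_B^\top v),$$
with $H_\emptyset=0$, and abbreviate $H_t=H_{\mathcal M_t}$ and $P_t=P_{\mathcal M_t}$.

**Lemma 2.** *For every selection rule,*
$$\ell_t(v)=(1-a_t)\ell_{t-1}(v)+a_t\big(\|w_t^*-v\|^2+\beta_t\sigma^2+\mathbb E\phi_t(v)\big),\tag{3}$$
*where*
$$\phi_t(v)=H_t(v)+\beta_tH_t(w_t^*)-\|P_t(w_t^*-v)\|^2\ \ge\ -\tfrac12\|P_t(w_t^*-v)\|^2.\tag{4}$$

The quantity $\phi_t$ involves neither the previous model nor the evicted samples.

### 4.1 Label-free memory buffers

Let $n_{t,j}=|\mathcal M_t\cap\mathcal D_j|$. With $K=K_{\mathcal M_t}$ and $l,l'$ ranging over $\mathcal M_t$, define
$$\kappa_t=\mathbb E\Big[\sigma^2\operatorname{tr}K^{-1}-\frac1d\sum_{l<l'}K_{ll'}(K^{-1})_{ll'}D_{\tau(l)\tau(l')}\Big],\tag{5}$$
$$c_{j,t}=\frac sd\rho_{j,t}+\frac1d\sum_{k=j+1}^ta_k\rho_{k,t}\,\mathbb E[n_{k,j}]\quad(j\le t),\qquad c_{j,t}=0\quad(j>t),\tag{6}$$
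$$\nu_t=(1+\beta_t)\kappa_t+\beta_t\sigma^2+\frac{\beta_t}d\sum_{j<t}\mathbb E[n_{t,j}]D_{jt},\tag{7}$$
$$\Xi_t=\sum_{k=1}^ta_k\rho_{k,t}\nu_k.\tag{8}$$

**Theorem 1.** *For every label-free rule, $\kappa_t\ge0$ and*
$$\mathbb E[F_T]=\frac1{T-1}\sum_{i=1}^{T-1}\Big[(\rho_{0,T}-\rho_{0,i})\|w_i^*\|^2+\sum_{j=1}^T(c_{j,T}-c_{j,i})D_{ij}+\Xi_T-\Xi_i\Big],\tag{9}$$
$$\mathbb E[G_T]=\underbrace{\frac{\rho_{0,T}}T\sum_{i=1}^T\|w_i^*\|^2}_{\text{Term }G^1}+\underbrace{\frac1T\sum_{i,j=1}^Tc_{j,T}D_{ij}}_{\text{Term }G^2}+\underbrace{\Xi_T}_{\text{Term }G^3}.\tag{10}$$
*If the rule is data-independent, then*
$$\kappa_t=\frac1{d-M_t-1}\Big(M_t\sigma^2+\frac1d\sum_{j<k<t}\mathbb E[n_{t,j}n_{t,k}]D_{jk}\Big).\tag{11}$$
*For reservoir sampling and distinct $j,k<t$,*
$$\mathbb E[n_{t,j}]=\frac{M_t}{t-1},\qquad\mathbb E[n_{t,j}n_{t,k}]=\frac{sM_t(M_t-1)}{(t-1)((t-1)s-1)}.\tag{12}$$

*Proof Sketch.* First, we condition on the Gram matrix of the stream and on the seed. This fixes the buffer indices and preserves rotational symmetry. Second, we express $\mathbb EH_t(v)$ through the entrywise product $K\circ K^{-1}$, whose rows sum to one. Finally, we solve Equation (3). The details are in Appendix B. □

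**Remark 1.** *With reused samples, Term $G^1$ contracts by $1-\frac s{d-M}$ per round once the buffer is full. Fresh samples give $1-\frac{s+M}d$. For example, take identical noiseless tasks of unit norm, $M=s$, $N=d$ and $s/d\to0$. The fresh-sample error tends to $e^{-2}$. The actual error tends to $e^{-1}$, as it does without memory.*

**Remark 2.** *Theorem 1 does not reduce to the formulas of Anonymous (n.d.), and reuse is not the only reason. If the whole training set $S$ is fresh, then*
$$w_t-v=(I-P_S)(w_{t-1}-v)+X_SK_S^{-1}(y_S-X_S^\top v)$$
*is an orthogonal decomposition. The computation in Lemma 4 then shows that Equation (14) of that paper omits the term $\frac1{d(d-|S|-1)}\sum_{j<k}\mathbb E[n_jn_k]D_{jk}$, where $n_j$ counts the task-$j$ samples in $S$. Such cross-task terms appear in Deng et al. (2025).*

**Remark 3.** *For full rehearsal, the products telescope to give $\rho_{0,T}=1-N/d$, $c_{j,T}=s/d$ and $\Xi_T=\big(N\sigma^2+\frac{s^2}d\sum_{j<k}D_{jk}\big)/(d-N-1)$. This agrees with the multi-task formula of Banayeeanzade et al. (2025).*

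### 4.2 Arbitrary memory buffers

We now ask how much the best rule can improve on training without memory.

**Definition 2.** *The gain of a rule is $g_t(v)=\ell_t^0(v)-\ell_t(v)$.*

Thus $g_T(w_i^*)$ is the reduction in the final error on task $i$. Since $G_T-\|w_T-\bar w\|^2$ does not depend on the rule,
$$\mathbb E[G_T^0]-\mathbb E[G_T]=g_T(\bar w),\qquad\mathbb E[F_T^0]-\mathbb E[F_T]=\frac1{T-1}\sum_{i<T}\big(g_T(w_i^*)-g_i(w_i^*)\big).\tag{13}$$
Define
$$R=\frac Md\log\frac NM,\qquad L=M\log\frac{eN}M,\qquad\gamma=1-\exp\Big(-\frac{M+2\sqrt{ML}+2L}{d-M-1}\Big).$$
The asymptotic statements of this subsection use the following regime.

**Assumption 2.** *$d\to\infty$, $(M+s)/d\to0$ and $N/d\to\infty$.*

**Theorem 2.** *(i) Let $\Delta=\max\{\|v\|^2,\max_t\|w_t^*-v\|^2\}$. For every rule and every $\sigma\ge0$,*
$$g_T(v)\le\Big(\frac\gamma2+\frac Md\Big)\Delta.\tag{14}$$
*For label-free rules, $g_T(v)\le\frac{3M}{2d}\Delta$.*

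*(ii) Let $\mathcal V$ be the supremum of $\mathbb E[G_T^0]-\mathbb E[G_T]$ over all rules, all $\sigma\ge0$, and all ground truths with $\|\bar w\|\le1$ and $\max_t\|w_t^*-\bar w\|\le1$. Under Assumption 2,*
$$\mathcal V=(1+o(1))\,\frac{1-e^{-2R}}2.\tag{15}$$
*This value is asymptotically attained with $\sigma=0$ by a rule that reads only its buffer and the current task.*

*Proof Sketch.* First, Equation (4) bounds the gain by half the energy of $w_t^*-v$ that the buffer can capture. Second, a maximal inequality over all $\binom NM$ buffers bounds the captured fraction by $\gamma$. Finally, a greedy online rule captures nearly this fraction. We feed it samples from a task halfway between $v$ and the last task, which makes Equation (4) nearly tight. The details are in Appendix C.1. □

**Remark 4.** *If $N=d^{1+c}$ for fixed $c>0$, then in the regime of Assumption 2 a constant gain is possible exactly when $M=\Omega(d/\log d)$. Every label-free rule has vanishing gain throughout this regime.*

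Theorem 2 concerns the most favorable task sequence. For small $R$, we can also evaluate each given sequence.

**Theorem 3.** *Suppose Assumption 2 holds, $R\to0$, $\sigma$ is fixed, and $v$ and all $w_t^*$ have norm at most $1$.*

*(i) Uniformly over rules, ground truths, $v$ and $t\le T$,*
$$g_t(v)=-\frac2d\sum_{k=1}^ta_k\rho_{k,t}\,\mathbb E\sum_{l\in\mathcal M_k}(y_l-x_l^\top v)(y_l-x_l^\top w_k^*)+o(R).\tag{16}$$

*(ii) Fix $c>0$. Suppose the stream consists of $J$ consecutive phases of at least $cT$ tasks each, with ground truth $\theta_j$ in phase $j$. Define $p_j=(\theta_j-v,\sigma)$ and $q_j=(\theta_j-\theta_J,\sigma)$ in $\mathbb R^{d+1}$. Then*
$$\sup_{\text{rules}}g_T(v)=2R\max_{j\le J}\big(\|p_j\|\|q_j\|-\langle p_j,q_j\rangle\big)+o(R).\tag{17}$$
*Up to $o(R)$, the supremum is attained by keeping the $M$ samples with the smallest scores*
$$\psi_l=(y_l-x_l^\top v)(y_l-x_l^\top\theta_J).$$

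*Proof Sketch.* When $R\to0$, every possible buffer has $K_B\approx dI$ with high probability. Hence $\phi_t$ becomes a sum over the stored samples. The best sum is governed by the extreme values of a rank-two Gaussian quadratic form. The details are in Appendix C.2. □

**Remark 5.** *Equations (13) and (16) give both errors of every rule up to $o(R)$. The optimal score favors samples whose labels lie between the predictions of the target $v$ and those of the last task. It uses both vectors, so it is an oracle benchmark for practical scores. With two phases and $v=\theta_1$, the best gain on the old task is*
$$2R\sigma\big(\sqrt{\|\theta_1-\theta_2\|^2+\sigma^2}-\sigma\big)+o(R).$$
*In particular, without label noise no rule protects the old task at order $R$.*

### 4.3 Memory buffers for i.i.d. tasks

The gains above exploit structure in the task sequence. We now fix $d$, $s$ and $M$ and take an infinite sequence of i.i.d. ground truths. They are independent of the features, noise and seed, and have mean $\mu$, covariance $\Sigma$ and a finite third moment. A rule may know this distribution and the past ground truths, and expectations also average over the tasks.

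We assume $M_t=M$ for all large $t$ and write $a,\beta$ for the corresponding values of $a_t,\beta_t$. Let $V=\operatorname{tr}\Sigma$. Let $\Lambda_-$ and $\Lambda_+$ be the sums of the $M$ smallest and the $M$ largest eigenvalues of $\Sigma$.

**Theorem 4.** *Let $\sigma>0$. A pair $(F,G)\in\mathbb R^2$ is the limit of $(\mathbb E[F_T],\mathbb E[G_T])$ under some rule if and only if there is $\pi\in[\Lambda_-,\Lambda_+]$ with*
$$F=2a(V-\pi),\qquad G\ge2V+\beta\sigma^2+(\beta-1)\pi.\tag{18}$$
*Moreover, every rule satisfies $\liminf_T\mathbb E[G_T]\ge2V+\beta\sigma^2+(\beta-1)\Lambda_-$.*

*Proof Sketch.* The next task is independent of the buffer. Hence $\mathbb E\phi_t(\mu)$ depends only on $\mathbb EH_t(\mu)$ and $\mathbb E\operatorname{tr}(P_t\Sigma)$. A rule that keeps the samples nearest to $M$ prescribed points can drive these two numbers to any feasible values. The details are in Appendix D. □

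**Remark 6.** *Without memory, the limit is $(2sV/d,\ 2V+\beta_0\sigma^2)$. Since $\beta>\beta_0$, every buffer has strictly worse long-run generalization. Label-free rules have $\pi=MV/d$, so when their errors converge they leave the long-run forgetting unchanged. General rules can reach zero forgetting if and only if $\operatorname{rank}\Sigma\le M$. Along the optimal frontier, each unit of forgetting removed costs $(\beta-1)/(2a)$ units of generalization error.*

## 5 CONCLUSION

We analyzed MCL with reused samples and arbitrary selection rules in overparameterized linear models. We obtained exact errors for label-free rules, the sharp largest gain over all rules, a first-order optimal rule for small buffers, and the exact long-run trade-off for i.i.d. tasks. For buffers small relative to the model, the largest benefit of memory is governed by $\frac Md\log\frac NM$.

**Limitation:** We assume isotropic Gaussian features and training to interpolation. The buffer is chosen before the next task's samples are seen and is replayed in full. Our limits on the gain concern this learner, and they need not hold with regularization, early stopping or nonlinear models. The attaining rules in Theorems 3 and 4 use knowledge of the tasks or of their distribution.

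## REFERENCES

R. Aljundi, M. Lin, B. Goujaud, and Y. Bengio. Gradient based sample selection for online continual learning. *NeurIPS*, 2019.

Anonymous. Towards understanding memory buffer based continual learning. Manuscript under double-blind review, n.d.

A. Banayeeanzade, M. Soltanolkotabi, and M. Rostami. Theoretical insights into overparameterized models in multi-task and replay-based continual learning. *TMLR*, 2025.

E. Borodow. The value of labels in data selection for least squares. arXiv:2611.28169, 2026.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

J. Deng, Q. Wu, P. Ju, S. Lin, Y. Liang, and N. Shroff. Unlocking the power of rehearsal in continual learning: A theoretical perspective. *ICML*, 2025.

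I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

M. Farajtabar, N. Azizan, A. Mott, and A. Li. Orthogonal gradient descent for continual learning. *AISTATS*, 2020.

M. Fiedler. Über eine Ungleichung für positiv definite Matrizen. *Mathematische Nachrichten*, 23, 1961.

J. He, L. Bai, and X. Yang. Understanding the role of rehearsal scale in continual learning under varying model capacities. arXiv:2602.20791, 2026.

H. Jeong and Y.-H. Kim. Sparse linear representation. arXiv:0905.1990, 2009.

G. Karpel, E. Moroshko, R. Levinstein, R. Meir, D. Soudry, and I. Evron. Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844, 2026.

S. Lin, P. Ju, Y. Liang, and N. Shroff. Theory on forgetting and generalization of continual learning. *ICML*, 2023.

Y. Mahdaviyeh, J. Lucas, M. Ren, A. S. Tolias, R. Zemel, and T. Pitassi. Replay can provably increase forgetting. *Conference on Lifelong Learning Agents*, PMLR 330, 2026.

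M. McCloskey and N. J. Cohen. Catastrophic interference in connectionist networks: The sequential learning problem. *Psychology of Learning and Motivation*, 24, 1989.

S.-A. Rebuffi, A. Kolesnikov, G. Sperl, and C. H. Lampert. iCaRL: Incremental classifier and representation learning. *CVPR*, 2017.

R. Venkataramanan, T. Sarkar, and S. Tatikonda. Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Transactions on Information Theory*, 60(6), 2014.

J. S. Vitter. Random sampling with a reservoir. *ACM Transactions on Mathematical Software*, 11(1), 1985.

C. X. Zheng et al. Data selection for continual learning: A theoretical analysis of sample scoring under task similarity. arXiv:2612.21719, 2026.

## A USEFUL LEMMAS

### A.1 Properties of the projector

Almost surely, every set of at most $d$ feature vectors is linearly independent. Fix $B$ with $|B|\le M$. The number $1/(K_B^{-1})_{ll}$ is the squared distance from $x_l$ to the span of the other columns, so
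$$1/(K_B^{-1})_{ll}\sim\chi^2_{d-|B|+1}.\tag{19}$$
Since $d-|B|+1\ge4$, we have $\operatorname{tr}K_B^{-1}\in L^p$ for every $p<2$. Also,
$$H_B(v)\le2\operatorname{tr}K_B^{-1}\sum_{l\in B}\big(\|x_l\|^2\|w^*_{\tau(l)}-v\|^2+\sigma^2\epsilon_l^2\big).\tag{20}$$
Hölder's inequality gives $H_B(v)\in L^{3/2}$. A rule chooses among finitely many sets in each round, so the expectations below are finite.

*Proof of Lemma 2.* Condition on the seed and the first $t-1$ tasks. This fixes $P=P_t$, $Q=I-P$, $e=w_{t-1}-v$ and $f=w_t^*-w_{t-1}$.

Because $\mathcal M_t\subseteq\mathcal M_{t-1}\cup\mathcal D_{t-1}$, the model $w_{t-1}$ fits every stored sample. Therefore
$$H_t(z)=\|P(w_{t-1}-z)\|^2\quad\text{for all }z.\tag{21}$$

Let $X=X_{\mathcal D_t}$, let $Z=QX$, and let $\epsilon$ be the noise vector of task $t$. By Equation (1), the update $w_t-w_{t-1}$ is the shortest vector $z$ with $Pz=0$ and $X^\top z=X^\top f+\sigma\epsilon$. Hence
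$$w_t-w_{t-1}=\Pi f+Z(Z^\top Z)^{-1}\tilde\epsilon,\qquad\Pi=Z(Z^\top Z)^{-1}Z^\top,\qquad\tilde\epsilon=X^\top Pf+\sigma\epsilon.$$
The columns of $Z$ are independent standard Gaussian vectors in the range of $Q$, which has dimension $d-M_t$. Thus $\mathbb E\Pi=a_tQ$ and $\mathbb E\operatorname{tr}(Z^\top Z)^{-1}=s/(d-M_t-s-1)=a_t\beta_t$. The vector $\tilde\epsilon$ is independent of $Z$ and has law $\mathcal N(0,(\|Pf\|^2+\sigma^2)I_s)$. Conditionally, we obtain
$$\mathbb E[w_t-w_{t-1}]=a_tQf,\qquad\mathbb E\|w_t-w_{t-1}\|^2=a_t\|Qf\|^2+a_t\beta_t(\|Pf\|^2+\sigma^2).\tag{22}$$
Using $2\langle e,Qf\rangle+\|Qf\|^2=\|Q(e+f)\|^2-\|Qe\|^2$, we get
$$\mathbb E\|w_t-v\|^2=(1-a_t)\|e\|^2+a_t\Big(\|e+f\|^2+\beta_t\sigma^2+\|Pe\|^2+\beta_t\|Pf\|^2-\|P(e+f)\|^2\Big).$$
Now use $e+f=w_t^*-v$ and Equation (21), and take the outer expectation. This proves Equation (3). The inequality in Equation (4) follows from $\beta_t\ge1$ and $\|Pe\|^2+\|Pf\|^2\ge\frac12\|P(e+f)\|^2$. □

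**Lemma 3.** *With $\Delta$ as in Theorem 2, every rule satisfies*
$$g_t(v)=\sum_{k=1}^ta_k\rho_{k,t}\big(\eta_k-\mathbb E\phi_k(v)\big)$$
*for numbers $\eta_k\le\Delta M/d$. Under Assumption 2, $|\eta_k|=O((\Delta+\sigma^2)M/d)$ uniformly.*

*Proof.* Subtract Equation (3) from Lemma 1 and use $a_k-s/d=a_kM_k/d$. This gives $g_k=(1-a_k)g_{k-1}+a_k(\eta_k-\mathbb E\phi_k)$ and $g_0=0$, where
$$\eta_k=\frac{M_k}d\big(\ell_{k-1}^0(v)-\|w_k^*-v\|^2-\beta_0\sigma^2\big)-(\beta_k-\beta_0)\sigma^2.$$
Lemma 1 and induction give $0\le\ell_{k-1}^0(v)\le\Delta+\beta_0\sigma^2$. Both bounds on $\eta_k$ then follow from
$$0\le\beta_k-\beta_0=\frac{(s+1)M_k}{(d-M_k-s-1)(d-s-1)}.\qquad\square$$

### A.2 Label-free memory buffers

**Lemma 4.** *For a label-free rule and deterministic $v$, we have $\kappa_t\ge0$ and*
$$\mathbb EP_t=\frac{M_t}dI,\qquad\mathbb EH_t(v)=\frac1d\sum_{j<t}\mathbb E[n_{t,j}]\|w_j^*-v\|^2+\kappa_t.$$
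*For a data-independent rule, Equation (11) holds.*

*Proof.* Let $\mathcal G$ be generated by the seed and the Gram matrix of all features. The set $\mathcal M_t$ and the matrix $K=K_{\mathcal M_t}$ are $\mathcal G$-measurable. Applying one independent Haar orthogonal matrix to all features preserves both their law and their Gram matrix. Therefore, for $l,l'\in\mathcal M_t$,
$$\mathbb E[x_lx_{l'}^\top\mid\mathcal G]=\frac{K_{ll'}}dI.$$
Since $P_t=\sum_{l,l'}(K^{-1})_{ll'}x_lx_{l'}^\top$, this gives $\mathbb EP_t=\frac{M_t}dI$.

Let $u_l=w^*_{\tau(l)}-v$ and $A=K\circ K^{-1}$. The noise is independent of the features and the seed, so
$$\mathbb E[H_t(v)\mid\mathcal G]=\frac1d\sum_{l,l'}A_{ll'}\langle u_l,u_{l'}\rangle+\sigma^2\operatorname{tr}K^{-1}.$$
The matrix $A$ is symmetric, and its row sums are $(KK^{-1})_{ll}=1$. Substituting $2\langle u_l,u_{l'}\rangle=\|u_l\|^2+\|u_{l'}\|^2-D_{\tau(l)\tau(l')}$ yields
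$$\sum_{l,l'}A_{ll'}\langle u_l,u_{l'}\rangle=\sum_l\|u_l\|^2-\sum_{l<l'}A_{ll'}D_{\tau(l)\tau(l')}.\tag{23}$$
This proves the formula for $\mathbb EH_t(v)$.

Next, $A\succeq I$ (Fiedler, 1961). Indeed, the Schur product theorem gives
$$\begin{pmatrix}A&I\\I&A\end{pmatrix}=\begin{pmatrix}K&I\\I&K^{-1}\end{pmatrix}\circ\begin{pmatrix}K^{-1}&I\\I&K\end{pmatrix}\succeq0,$$
and we test this matrix on vectors $(z,-z)$. The left side of Equation (23) is therefore at least $\sum_l\|u_l\|^2$, and $\kappa_t\ge0$.

Finally, suppose the rule is data-independent. Condition on the seed and put $m=M_t$. The stored features are now i.i.d. Gaussian, so Equation (19) gives $\mathbb E\operatorname{tr}K^{-1}=m/(d-m-1)$. Decompose $x_l$ into its components inside and orthogonal to the span of the other columns. This shows that $A_{ll}$ has the law of $1+\chi^2_{m-1}/\chi^2_{d-m+1}$, with independent numerator and denominator. Hence $\mathbb EA_{ll}=1+\frac{m-1}{d-m-1}$. The row sums and exchangeability give $\mathbb EA_{ll'}=-\frac1{d-m-1}$ for $l\ne l'$. Substituting into Equation (5) and averaging over the seed proves Equation (11). □

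### A.3 Arbitrary memory buffers

We write $\le_{\rm st}$ for stochastic domination. The first lemma is a standard maximal inequality (Boucheron et al., 2013).

**Lemma 5.** *If $Z_B\le_{\rm st}\chi^2_M$ for each $M$-subset $B$ of $[N]$, then, under any dependence,*
$$\mathbb E\max_BZ_B\le M+2\sqrt{ML}+2L.$$
*Under Assumption 2, the right side is $(2+o(1))Rd$.*

*Proof.* For $0<\lambda<1/2$, we have $\log\mathbb Ee^{\lambda(\chi_M^2-M)}\le M\lambda^2/(1-2\lambda)$. Jensen's inequality and $\binom NM\le e^L$ give
$$\mathbb E\max_BZ_B\le M+\frac L\lambda+\frac{M\lambda}{1-2\lambda}.$$
Take $1/\lambda=2+\sqrt{M/L}$. The last claim holds because $N/M\to\infty$. □

**Lemma 6.** *Let $P$ project onto the span of $m\ge1$ independent standard Gaussian vectors in $\mathbb R^n$, where $n\ge m+2$. For a unit vector $u$, put $Z=-\log(1-\|Pu\|^2)$. Then $(n-m-1)Z\le_{\rm st}\chi_m^2$. If $m=1$, then also $\chi_1^2\le_{\rm st}(n-1)Z$. Consequently, for every unit vector $u\in\mathbb R^d$,*
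$$\mathbb E\max_{|B|\le M}\|P_Bu\|^2\le\gamma.\tag{24}$$

*Proof.* We have $1-\|Pu\|^2\sim\mathrm{Beta}(\frac{n-m}2,\frac m2)$. Thus the density of $Z$ is proportional to $e^{-(n-m)z/2}(1-e^{-z})^{m/2-1}$. Its ratio to the density of $\chi_m^2/(n-m-1)$ is proportional to
$$\Big(\frac z{e^z-1}\Big)^{1/2}\Big(\frac{1-e^{-z}}z\Big)^{(m-1)/2},$$
which decreases in $z$. For $m=1$, its ratio to the density of $\chi_1^2/(n-1)$ is proportional to $(z/(1-e^{-z}))^{1/2}$, which increases. A monotone likelihood ratio implies stochastic domination, so both comparisons follow.

In Equation (24), it suffices to consider $|B|=M$. Apply Lemma 5 to $Z_B=-(d-M-1)\log(1-\|P_Bu\|^2)$. Then apply Jensen's inequality to the increasing concave function $z\mapsto1-e^{-z/(d-M-1)}$. □

**Lemma 7.** *Suppose Assumption 2 holds, $R\to0$ and $\sigma$ is fixed. Let $z_l=x_l^\top u_l+\sigma'\epsilon_l$, where $\sigma'\in\{0,\sigma\}$ and the $u_l$ are deterministic with $\|u_l\|\le2$. Uniformly in the $u_l$,*
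$$\mathbb E\max_{|B|\le M}\frac{\|z_B\|^2}d=O(R),\qquad\mathbb E\max_{|B|\le M}\Big|z_B^\top K_B^{-1}z_B-\frac{\|z_B\|^2}d\Big|=o(R).$$

*Proof.* The $z_l$ are independent centered Gaussians with variance at most $4+\sigma^2$. Lemma 5 gives the first claim.

With probability at least $1-2e^{-x^2/2}$, all singular values of a $d\times M$ standard Gaussian matrix lie within $\sqrt M+x$ of $\sqrt d$ (Davidson & Szarek, 2001, Theorem II.13). Fix $\alpha\in(0,1/2)$. Let $\mathcal E$ be the event that $\|K_B/d-I\|_{\rm op}\le\alpha$ for all $|B|=M$, and hence for all $|B|\le M$. Taking $x=\alpha\sqrt d/4$ gives, for large $d$,
$$\mathbb P(\mathcal E^c)\le2e^{L-\alpha^2d/32}.$$

On $\mathcal E$, the difference in the second claim is at most $2\alpha\|z_B\|^2/d$. This event therefore contributes $O(\alpha R)$.

For $\mathcal E^c$, note that $z_B^\top K_B^{-1}z_B=\min\{\|w\|^2:X_B^\top w=z_B\}$ increases with $B$. So the maximum is at most
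$$\sum_{|B|=M}\|z_B\|^2(1+\operatorname{tr}K_B^{-1}).$$
In each summand, the first factor has $L^4$ norm $O(M)$, and the second has $L^4$ norm $O(1)$ by Equation (19). By Hölder's inequality, $\mathcal E^c$ contributes at most $O(M)e^L\,\mathbb P(\mathcal E^c)^{1/2}$. This is exponentially small in $d$, because $L=Rd+M=o(d)$. Since $R\ge1/d$ eventually, it is $o(R)$. Letting $\alpha\downarrow0$ finishes the proof. □

Finally, let $W_n$ denote the maximum of $n$ independent $\chi_1^2$ variables. We use the classical fact that $W_n/(2\log n)\to1$ in probability. It implies $\mathbb EW_n\ge(2-o(1))\log n$.

## B LABEL-FREE MEMORY BUFFERS

### B.1 Proof of Theorem 1

Apply Lemma 4 to the three terms of $\phi_t(v)$. Since $a_t(1-M_t/d)=s/d$, Equation (3) becomes
$$\ell_t(v)=(1-a_t)\ell_{t-1}(v)+\frac sd\|w_t^*-v\|^2+\frac{a_t}d\sum_{j<t}\mathbb E[n_{t,j}]\|w_j^*-v\|^2+a_t\nu_t.$$
Iterating from $\ell_0(v)=\|v\|^2$ gives
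$$\ell_t(v)=\rho_{0,t}\|v\|^2+\sum_{j=1}^tc_{j,t}\|w_j^*-v\|^2+\Xi_t.$$
Taking $v=w_i^*$ and $t\in\{i,T\}$ proves Equations (9) and (10). Lemma 4 also gives $\kappa_t\ge0$ and Equation (11).

A uniform $M_t$-subset of $n=(t-1)s$ samples contains a given sample with probability $M_t/n$. It contains a given pair with probability $M_t(M_t-1)/(n(n-1))$. Summing over $s$ samples and $s^2$ pairs proves Equation (12). □

## C ARBITRARY MEMORY BUFFERS

### C.1 Proof of Theorem 2

**(1) The finite-sample bound.** Equations (4) and (24) give $-\mathbb E\phi_k(v)\le\gamma\Delta/2$. Lemma 3 and Equation (2) then prove Equation (14). For a label-free rule, Lemma 4 allows us to replace $\gamma$ by $M/d$.

**(2) The upper bound on $\mathcal V$.** The function $f(x)=1-e^{-x}$ is increasing and concave, with $f(0)=0$. Hence $f(bx)$ lies between $f(x)$ and $bf(x)$ for all $b,x>0$. Under Assumption 2, this gives
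$$\gamma=f((2+o(1))R)=(1+o(1))f(2R).$$
Moreover, $M/d$ is both $o(1)$ and $o(R)$, so
$$M/d=o(f(2R)).\tag{25}$$
Equation (14) with $v=\bar w$ now gives $\mathcal V\le(\frac12+o(1))f(2R)$.

**(3) The task sequence.** Let $\sigma=0$, let $u$ be a unit vector, and let $T_0=\lfloor T/4\rfloor$. Begin with $T-4T_0$ tasks whose ground truth is $0$. Follow them with four phases of $T_0$ tasks each, with ground truths
$$-u,\qquad-u/2,\qquad u/2,\qquad u.$$
Then $\bar w=0$, and the sequence satisfies the norm constraints.

**(4) The rule.** Store nothing until samples of the third phase arrive. Put $n=\lfloor T_0s/M\rfloor$, so that $\log n\sim\log(N/M)\to\infty$. Divide the first $Mn$ samples of the third phase into $M$ consecutive sections of size $n$. Let $B_0=\emptyset$. Form $B_j$ by adding to $B_{j-1}$ the sample in section $j$ that maximizes $\|P_{B_j}u\|^2$. Once $B_M$ is complete, keep it to the end.

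This is a valid rule. It stores the winners of the completed sections and the best candidate so far in the current section, so its sizes are deterministic and at most $M$. It does not need to know $u$, because $\|P_Bu\|^2=4y_B^\top K_B^{-1}y_B$ for samples from the third phase.

Condition on the first $j-1$ sections. The components of the next $n$ samples orthogonal to the stored span are independent standard Gaussians in dimension $d-j+1$. Adding one of these samples multiplies $\|(I-P_{B_{j-1}})u\|^2$ by a factor $e^{-Z}$. The $n$ values of $Z$ are conditionally independent, and Lemma 6 gives $\chi_1^2/d\le_{\rm st}Z$. The best factor therefore has conditional mean at most $\mathbb Ee^{-W_n/d}$. Iterating and applying Jensen's inequality gives
$$1-\mathbb E\|P_{B_M}u\|^2\le\big(\mathbb Ee^{-W_n/d}\big)^M\le\mathbb Ee^{-MW_n/d}.$$
For fixed $\alpha\in(0,1)$, the event $MW_n/d\ge2(1-\alpha)R$ has probability tending to one. On this event, $f(MW_n/d)\ge(1-\alpha)f(2R)$. Therefore
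$$\mathbb E\|P_{B_M}u\|^2\ge(1-o(1))f(2R).\tag{26}$$

**(5) The gain.** Before the third phase, the buffer is empty and $\phi_t(0)=0$. During the third phase, $H_t(w_t^*)=0$ and $H_t(0)=\|P_tw_t^*\|^2$, so again $\phi_t(0)=0$. During the fourth phase, $H_t(0)=H_t(u)=\frac14\|P_{B_M}u\|^2$, and hence
$$\phi_t(0)=-\frac{3-\beta_t}4\|P_{B_M}u\|^2.$$
Here $\beta_t\to1$. By Equation (2), the weights $a_t\rho_{t,T}$ of the fourth phase sum to at least $1-e^{-T_0s/d}\to1$. Lemma 3 and Equations (25) and (26) give
$$g_T(\bar w)\ge\big(\tfrac12-o(1)\big)f(2R)-O(M/d)=\big(\tfrac12-o(1)\big)f(2R).$$
Together with step (2), this proves Equation (15). □

### C.2 Proof of Theorem 3

**(1) The expansion.** Each of $H_k(v)$, $H_k(w_k^*)$ and $\|P_k(w_k^*-v)\|^2$ has the form $z_B^\top K_B^{-1}z_B$ with $B=\mathcal M_k$. The entries $z_l$ are, respectively,
$$r_l=y_l-x_l^\top v,\qquad r_l'=y_l-x_l^\top w_k^*,\qquad r_l-r_l'.$$
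Lemma 7 applies to all three. We have $\beta_k=1+o(1)$ uniformly, and $r_l^2+r_l'^2-(r_l-r_l')^2=2r_lr_l'$. Thus
$$\mathbb E\phi_k(v)=\frac2d\,\mathbb E\sum_{l\in\mathcal M_k}r_lr_l'+o(R),$$
and the first term is $O(R)$. Both estimates are uniform. Lemma 3 and $M/d=o(R)$ prove Equation (16).

**(2) Reduction to late rounds.** Call round $k$ late if $k>(1-c/2)T$. By Equation (2), the weights $a_k\rho_{k,T}$ of the late rounds sum to at least $1-e^{-cN/(2d)}=1-o(1)$. The other rounds therefore contribute $o(R)$ to Equation (16).

In a late round, $w_k^*=\theta_J$. For large $d$, at least $cN/3$ samples of every phase have already been seen. Put
$$\lambda_j=\|p_j\|\|q_j\|-\langle p_j,q_j\rangle,\qquad\lambda_j'=\|p_j\|\|q_j\|+\langle p_j,q_j\rangle,\qquad\lambda=\max_j\lambda_j.$$
These numbers are nonnegative and bounded. It remains to estimate $\mathbb E\sum_{l\in\mathcal M_k}(-2\psi_l)$ uniformly over late $k$.

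**(3) The upper bound.** For a sample in phase $j$, the vector $\tilde x_l=(x_l,\epsilon_l)$ is standard Gaussian, and
$$-2\psi_l=-\tilde x_l^\top(p_jq_j^\top+q_jp_j^\top)\tilde x_l.$$
The eigenvalues of $-(p_jq_j^\top+q_jp_j^\top)$ are $\lambda_j$, $-\lambda_j'$ and zeros. Hence
$$-2\psi_l=\lambda_j\zeta_l^2-\lambda_j'\zeta_l'^2,$$
where all the $\zeta_l,\zeta_l'$ are independent standard normals. By Lemma 5, every rule satisfies
$$\mathbb E\sum_{l\in\mathcal M_k}(-2\psi_l)\le\lambda\,\mathbb E\max_{|B|=M}\sum_{l\in B}\zeta_l^2\le(2\lambda+o(1))Rd.$$

**(4) The lower bound.** Keeping the $M$ smallest scores seen so far, with ties broken by index, is a valid rule. Choose a phase with $\lambda_j=\lambda$. Among its samples seen before round $k$, fix $M$ disjoint groups of size $n=\lfloor cN/(3M)\rfloor$. From each group, take the sample with the largest $\zeta_l^2$. This choice is independent of the $\zeta_l'$. The rule's total score is no larger than the total score of this set, so
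$$\mathbb E\sum_{l\in\mathcal M_k}(-2\psi_l)\ge M(\lambda\,\mathbb EW_n-\lambda_j')\ge(2\lambda-o(1))Rd.$$
Substituting both bounds into Equation (16) proves Equation (17) and the optimality of the score rule. □

## D MEMORY BUFFERS FOR I.I.D. TASKS

### D.1 Proof of Theorem 4

**(1) Basic identities.** Put
$$\xi_t=w_t^*-\mu,\qquad\ell_t=\ell_t(\mu),\qquad h_t=\mathbb EH_t(\mu)\ge0,\qquad\pi_t=\mathbb E\operatorname{tr}(P_t\Sigma).$$
The ground truths are independent of the features and have finite third moments. Equation (20) therefore gives
$$\|H_B(\mu)\|_{L^{3/2}}\le C\quad\text{for every fixed }B\text{ with }|B|\le M,\tag{27}$$
where $C$ does not depend on $B$. In particular, $h_t$ is finite. Ky Fan's principle gives $\pi_t\in[\Lambda_-,\Lambda_+]$ whenever $M_t=M$.

The proof of Lemma 2 applies conditionally on the past and on $\xi_t$. The vector $\xi_t$ is centered and independent of $(P_t,w_{t-1})$, so Equation (21) gives $\mathbb EH_t(w_t^*)=h_t+\pi_t$. Thus, for all large $t$,
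$$\ell_t=(1-a)\ell_{t-1}+a\big[V+\beta\sigma^2+(1+\beta)h_t+(\beta-1)\pi_t\big].\tag{28}$$
Equation (22) gives $\mathbb E\langle w_i-\mu,\xi_i\rangle=a_i(V-\pi_i)$. Hence $\mathbb E\mathcal L_i(w_i)=\ell_i+V-2a_i(V-\pi_i)$.

Next, $\mathbb E\|\frac1n\sum_{i\le n}\xi_i\|^2=V/n$. Expanding the squares in $G_T$ and $F_T$ and applying the Cauchy–Schwarz inequality yields
$$\big|\mathbb E[G_T]-\ell_T-V\big|\le2\sqrt{\ell_TV/T},\tag{29}$$
$$\Big|\mathbb E[F_T]-\frac1{T-1}\sum_{i<T}\big[\ell_T-\ell_i+2a_i(V-\pi_i)\big]\Big|\le2\sqrt{\ell_TV/(T-1)}.\tag{30}$$

**(2) Necessity.** Equation (28) gives $\liminf\ell_T\ge V+\beta\sigma^2+(\beta-1)\Lambda_-$. Equation (29) gives $\mathbb E[G_T]\ge(1-T^{-1/2})(\ell_T+V)$. Together they prove the last claim of the theorem.

Now suppose the errors converge to $(F,G)$. The same inequality shows that $\ell_T$ is bounded, and then Equation (29) gives $\ell_T\to G-V$. By Equation (30), the Cesàro means of $\pi_t$ converge to $\pi=V-F/(2a)$, which must lie in $[\Lambda_-,\Lambda_+]$. Taking Cesàro means in Equation (28) and using $h_t\ge0$ gives $G-V\ge V+\beta\sigma^2+(\beta-1)\pi$. This is Equation (18).

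**(3) Sufficiency.** Given $(F,G)$ and $\pi$ as in Equation (18), define $h\ge0$ by
$$G=2V+\beta\sigma^2+(\beta-1)\pi+(1+\beta)h.$$
The set of rank-$M$ orthogonal projectors is connected. So there are orthonormal vectors $u_1,\dots,u_M$ with $\sum_ju_j^\top\Sigma u_j=\pi$.

Give the buffer $M$ slots. Among the samples seen so far with $l\equiv j\pmod M$, slot $j$ keeps the one whose pair $(x_l,\ y_l-x_l^\top\mu)$ is closest to the target $(u_j,\sqrt{h/M})$. This is a valid rule with $M_t=\min\{M,(t-1)s\}$.

At the target pairs, the Gram matrix is $I$, the value of $H_B(\mu)$ is $h$, and $\operatorname{tr}(P_B\Sigma)=\pi$. Both functions are continuous there. Given $\alpha>0$, choose $\delta>0$ such that both are within $\alpha$ of these values whenever every slot is within $\delta$ of its target. Let $\mathcal B_t$ be the event that some slot of $\mathcal M_t$ is not.

Because $\sigma>0$, each pair has an everywhere positive density on $\mathbb R^{d+1}$. Pairs from different tasks are i.i.d., and any $M$ consecutive tasks contain a candidate for every slot. Hence, for some $p>0$,
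$$\mathbb P(\mathcal B_t)\le M(1-p)^{\lfloor(t-1)/M\rfloor}.$$
Equation (27) and Hölder's inequality give
$$\mathbb E\big[H_t(\mu)\mathbf 1_{\mathcal B_t}\big]\le C\binom{ts}M\mathbb P(\mathcal B_t)^{1/3}\to0.$$
Also $0\le\operatorname{tr}(P_t\Sigma)\le V$. Since $\alpha$ is arbitrary, $h_t\to h$ and $\pi_t\to\pi$. Equation (28) then gives $\ell_t\to G-V$. Finally, Equations (29) and (30) give $\mathbb E[G_T]\to G$ and $\mathbb E[F_T]\to F$. □
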